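# A Sharp Threshold for Reproducibility in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Compressed Sensing system that uses few measurements can match best $k$-term approximation in $\ell_2$ only if its matrix is random. The decoded vector is then random as well, and two runs on the same signal may give different answers. In this paper we ask with what probability such a system can be made to return one particular approximation, determined by the signal alone. There is a sharp threshold. Let $C_0$ be the instance-optimality constant, suppose that $D=k/(1-C_0^{-2})$ is not an integer, and put $L=\lfloor D\rfloor+2$. For signals of length $N$, every probability below $1/L$ is attained with $O(\log N)$ Bernoulli or Gaussian measurements. Every probability above $1/L$ requires a number of measurements proportional to $N$, whatever the distribution of the matrix and whatever the decoder. We prove the corresponding result in $\ell_p$, $1<p\le2$. We also show that above probability $1/2$ the randomness can be removed altogether.

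**Key Words:** Compressed sensing, instance optimality in probability, reproducibility, pseudo-deterministic algorithms, covering dimension.

**AMS Subject Classification:** 94A12, 41A46, 68W20, 55M10

## 1 Introduction

In Compressed Sensing (CS), a signal $x\in\mathbb R^N$ is observed through $n\ll N$ linear measurements. The quality of the reconstruction is compared with the error of best $k$-term approximation
$$\sigma_k(x)_p:=\min_{z\in\Sigma_k}\|x-z\|_p, \tag{1.1}$$
where $\|\cdot\|_p$ is the $\ell_p$ norm and $\Sigma_k$ is the set of vectors with at most $k$ nonzero entries.

A *random CS system* consists of a probability space $(\Omega,\rho)$, a random $n\times N$ matrix $\Phi(\omega)$, and a jointly measurable decoder $\Delta:\Omega\times\mathbb R^n\to\mathbb R^N$. Its output is
$$x(\omega):=\Delta(\omega,\Phi(\omega)x). \tag{1.2}$$
Any randomness used by the decoder is included in $\omega$.

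Cohen, Dahmen and DeVore [6, 7] showed that a deterministic system needs $n\ge cN$ to have $\ell_2$ error at most $C_0\sigma_k(x)_2$ for all $x$. They also showed that a random system with $n$ of order $k\log(N/k)$ has this accuracy for each $x$ with high probability. This *instance-optimality in probability* was later obtained for $\ell_1$ minimization [8, 18] and, through [19], for Orthogonal Matching Pursuit (OMP). The cost of taking $C_0$ close to $1$ was determined in [12, 17]. These results bound the distance from $x(\omega)$ to $x$, but say nothing more about how $x(\omega)$ changes with the draw.

The discussion of OMP in [6] suggests that one might hope for more. It centers on the set
$$T_k:=\{j:\ |x_j|\ge\sigma_k(x)_2/\sqrt k\}. \tag{1.3}$$
For $x\notin\Sigma_k$, this set has at most $2k$ elements and carries $x$ up to an error $\sqrt2\,\sigma_k(x)_2$. As is pointed out there, it does not involve $\omega$. If a decoder could return such an object exactly, then two laboratories that measure one signal with independent matrices would obtain identical results.

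This leads to three questions: (i) with what probability can an instance-optimal system return an approximation that depends only on $x$? (ii) does a special choice of the random matrix help? (iii) which decoders attain the best probability? We shall answer each of them.

## 2 Reproducibility: a second measure of performance

We say that a random CS system is *$\alpha$-reproducible of order $k$ in $\ell_p$ with constant $C_0$* if for every $x\in\mathbb R^N$ there is a vector $z(x)$ such that
$$\|x-z(x)\|_p\le C_0\sigma_k(x)_p\qquad\text{and}\qquad \rho\{\omega:\ x(\omega)=z(x)\}\ge\alpha . \tag{2.1}$$
Nothing is required of the other outputs. Our question is the following.

*Given $k$, $p$ and $C_0$, for which $\alpha$ can (2.1) be achieved with $O(\log N)$ measurements?*

The answer consists of two contrasting statements.

**Theorem 2.1** *Fix $1<p\le2$, $k\ge1$ and $C_0>1$. Define*
$$D:=\frac{k}{1-C_0^{-p}},\qquad L:=\lfloor D\rfloor+2, \tag{2.2}$$
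*and assume that $D$ is not an integer.*

*(i) If $\alpha<1/L$, then for every $N\ge2$ there is a system satisfying (2.1) with $n\le C\log N$. Its matrix may be taken Bernoulli or Gaussian.*

*(ii) If $\alpha>1/L$, then every system satisfying (2.1) has $n\ge cN^{2-2/p}$.*

*Here $C,c>0$ depend only on $p,k,C_0,\alpha$.*

For example, take $p=2$, $k=10$ and $C_0=2$. The cost then jumps from $O(\log N)$ to order $N$ as $\alpha$ crosses $1/15$. For all $C_0>(k+1)^{1/p}$ the threshold is $1/(k+2)$, so no further sacrifice of accuracy raises it. The exponent in (ii) is that of deterministic systems, for which $O(N^{2-2/p}\log N)$ measurements suffice when $C_0$ is large enough [7].

In (i) we shall prove more: with probability $1-\epsilon$, the output belongs to a list of at most $L$ instance-optimal approximations determined by $x$. Two independent runs then agree on an instance-optimal output with probability at least $(1-\epsilon)^2/L$. Conversely, if they agree on such an output with probability $\alpha$, then (2.1) holds, because probabilities $\pi_z$ of distinct outputs satisfy $\sum\pi_z^2\le\max\pi_z$. Hence $1/L$ is also the threshold for the agreement of two runs.

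Let us compare this with earlier work. Algorithms that have a canonical output with probability above $1/2$ were called *pseudo-deterministic* by Gat and Goldwasser [11]. Goldwasser, Grossman, Mohanty and Woodruff [13] studied them for data streams, along with the same condition for smaller $\alpha$. They proved that pseudo-deterministic estimation of the single number $\|x\|_2$ needs of order $N$ linear measurements, and that one bit of output entropy is the threshold for that problem. Their proof uses the adaptive attack of Hardt and Woodruff [14]. That attack also applies to sparse recovery, so an obstruction for $p=2$ and $\alpha>1/2$ was to be expected. Since $L\ge3$, our threshold always lies below that range.

In learning theory, Dixon, Pavan, Vander Woude and Vinodchandran [9] showed that estimating the biases of $d$ coins requires lists of exactly $d+1$ canonical outputs. Chase, Moran and Yehudayoff [5] related the best list size to the reciprocal of the best probability. The use of topology in such questions comes from these papers. In their setting the distribution of the output is automatically continuous in the unknown parameter. This fails for CS systems. The measurements are exact, some of them may be shared by many draws, and the decoder may be discontinuous. Indeed, in $\ell_1$ one can have $\alpha=1$ with $O(k\log N)$ measurements [7]. Our first task is therefore to isolate the part of a random matrix that behaves deterministically.

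## 3 The deterministic part of the matrix Φ

The next theorem says that once a few linear functionals of the signal are fixed, averages over $\omega$ oscillate little at every location and every scale. The choice of a Euclidean structure in its proof is the one underlying the work of Barthe [2], Forster [10], and Bennett, Carbery, Christ and Tao [3]. The last step is a Gaussian form of the variance drop inequality (see [16]). We give all details because $\Omega$ is arbitrary.

**Theorem 3.1** *Let $\Phi(\omega)$ be any random $n\times N$ matrix and let $0<\lambda<1$. There are a subspace $W\subset\mathbb R^N$ of codimension at most $n/\lambda$ and a nondegenerate centered Gaussian vector $Z$ in $W$, independent of $\omega$, with the following property. For every bounded measurable $g:\Omega\times\mathbb R^n\to\mathbb R$, every $x\in\mathbb R^N$ and every $r>0$, the vector $X:=x+rZ$ satisfies*
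$$\operatorname{Var}_Z\big(\mathbb E_\omega\, g(\omega,\Phi(\omega)X)\big)\le\lambda\,\mathbb E_\omega\operatorname{Var}_Z\big(g(\omega,\Phi(\omega)X)\big). \tag{3.1}$$

**Proof:** We first choose $W$. Let $R_0=R_0(\omega)$ be the row space of $\Phi(\omega)$. Among the subspaces $V$ with $\mathbb E\dim(R_0\cap V)\ge\lambda\dim V$, which include $\{0\}$, take one of largest dimension. Then $\dim V\le n/\lambda$. We put $W:=V^\perp$ and may assume $W\ne\{0\}$.

Let $R=R(\omega)$ be the orthogonal projection of $R_0$ onto $W$. For a subspace $U\subset W$, this projection maps $R_0\cap(V\oplus U)$ onto $R\cap U$ with kernel $R_0\cap V$. The maximality of $V$ therefore gives
$$\mathbb E\dim(R\cap U)<\lambda\dim U,\qquad \{0\}\ne U\subset W. \tag{3.2}$$

We next choose the covariance of $Z$. Identify $W$ with $\mathbb R^d$, and let the rows of $Q=Q(\omega)$ be an orthonormal basis of $R$, obtained measurably by the Gram–Schmidt process. On the symmetric matrices $0<A\le I$, consider the continuous function
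$$\Psi(A):=\mathbb E\log\det(QAQ^T)-\lambda\log\det A,$$
where an empty determinant is $1$. We claim that $\Psi$ attains its infimum.

If it does not, there is a minimizing sequence $A_i$ whose smallest eigenvalues $e^{-t_i}$ tend to $0$. Write
$$A_i=\sum_{l=1}^d e^{-t_ia_{i,l}}\,o_{i,l}o_{i,l}^T,\qquad 1=a_{i,1}\ge\dots\ge a_{i,d}\ge0,$$
with $(o_{i,l})_l$ orthonormal. Passing to a subsequence, we have $a_{i,l}\to a_l$ and $o_{i,l}\to o_l$. Put $a_{d+1}:=0$ and $U_l:=\operatorname{span}\{o_1,\dots,o_l\}$.

For fixed $\omega$, let $J$ be the set of those $l$ for which $Qo_l$ is not in the span of $Qo_{l+1},\dots,Qo_d$. This span has dimension $\dim R-\dim(R\cap U_l)$. Hence the matrix $[Qo_l]_{l\in J}$ is square and invertible, and $|J\cap\{1,\dots,l\}|=\dim(R\cap U_l)$. By the Cauchy–Binet formula,
$$\det(QA_iQ^T)\ge\big(\det[Qo_{i,l}]_{l\in J}\big)^2\exp\Big(-t_i\sum_{l\in J}a_{i,l}\Big).$$
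Consequently
$$\liminf_i t_i^{-1}\log\det(QA_iQ^T)\ge-\sum_{l\in J}a_l=-\sum_{l=1}^d(a_l-a_{l+1})\dim(R\cap U_l).$$
The terms of the sequence on the left are at least $-n$. Fatou's lemma and (3.2) give
$$\liminf_i t_i^{-1}\Psi(A_i)\ge\sum_{l=1}^d(a_l-a_{l+1})\big(\lambda l-\mathbb E\dim(R\cap U_l)\big)>0 .$$
Thus $\Psi(A_i)\to+\infty$, which is impossible since $\Psi(I)=0$. The claim follows.

Let $A$ be a minimizer, and let $P(\omega):=A^{1/2}Q^T(QAQ^T)^{-1}QA^{1/2}$ be the orthogonal projector onto $A^{1/2}R$. For a unit vector $e$ and $0<s<1$, comparison of $A$ with $A^{1/2}(I-see^T)A^{1/2}$ yields
$$0\le\mathbb E\log(1-s\langle Pe,e\rangle)-\lambda\log(1-s)\le-s\,\mathbb E\langle Pe,e\rangle-\lambda\log(1-s).$$
Dividing by $s$ and letting $s\to0$, we obtain
$$\mathbb E\,P(\omega)\le\lambda I. \tag{3.3}$$

Finally, set $Z:=A^{1/2}\xi$ with $\xi$ standard Gaussian in $W$. Let $f_\omega(\xi)$ be $g(\omega,\Phi(\omega)X)$ minus its mean in $\xi$, and let $F:=\mathbb E_\omega f_\omega$. The vector $A^{1/2}(\xi-P\xi)\in W$ is orthogonal to $R$, so it lies in the kernel of $\Phi(\omega)$. Hence $f_\omega=\mathcal T_\omega f_\omega$, where $\mathcal T_\omega$ is conditional expectation given $P(\omega)\xi$.

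In the Hermite decomposition of Gaussian $L_2$, the component of degree $l$ is the space of symmetric $l$-tensors, and $\mathcal T_\omega$ acts on it as $P^{\otimes l}$. For $l\ge1$ we have $P^{\otimes l}\le P\otimes I\otimes\dots\otimes I$. Since $F$ has mean zero, (3.3) gives $\mathbb E_\omega\|\mathcal T_\omega F\|^2\le\lambda\|F\|^2$ in the norm of $L_2$. Therefore
$$\|F\|^2=\mathbb E_\omega\langle \mathcal T_\omega F,f_\omega\rangle\le\sqrt\lambda\,\|F\|\,\big(\mathbb E_\omega\|f_\omega\|^2\big)^{1/2},$$
which proves (3.1). □

As a first application, we show that when $\alpha>1/2$ randomness saves at most a constant factor.

**Theorem 3.2** *Let $\alpha>1/2$, and suppose that for every $x$ there is a $z(x)$ with $\rho\{x(\omega)=z(x)\}\ge\alpha$. Then there is a subspace $W$ of codimension at most $n/(2\alpha-1)^2$ such that $z$ is constant almost everywhere on each translate of $W$.*

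*In particular, if (2.1) holds, there is a deterministic system $(\Phi_0,\Delta_0)$ with at most $n/(2\alpha-1)^2$ measurements such that $\|x-\Delta_0(\Phi_0x)\|_p\le C_0\sigma_k(x)_p$ for all $x$.*

**Proof:** Apply Theorem 3.1 with $\lambda<(2\alpha-1)^2$ so close to this value that $\lfloor n/\lambda\rfloor\le n/(2\alpha-1)^2$. For a Borel set $E$, let $q(x):=\rho\{x(\omega)\in E\}$ and $B:=\{x:z(x)\in E\}$. Then $q\ge\alpha$ on $B$ and $q\le1-\alpha$ off $B$. In particular $B$ is Borel.

Suppose that both $B$ and its complement have positive measure in $x_0+W$. The function $(x,r)\mapsto\operatorname{Prob}(x+rZ\in B)$ is continuous on the connected set $(x_0+W)\times(0,\infty)$. By the Lebesgue density theorem it takes values near $0$ and near $1$, so it equals $1/2$ somewhere. At such a point $\operatorname{Var}q(X)\ge(2\alpha-1)^2/4$. On the other hand, (3.1) with $g=\mathbf 1_E\circ\Delta$ gives $\operatorname{Var}q(X)\le\lambda/4$, a contradiction. Letting $E$ run through the dyadic cubes proves the first assertion.

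For the second, let $\Phi_0$ have kernel $W$, and let $\Delta_0$ assign to each translate of $W$ the constant just found. The required inequality holds on a dense subset of each translate, and hence on all of it by continuity. □

The same proof works for any error criterion that is closed in $x$. In particular, it settles the question raised by (1.3). Suppose that a system returns, with probability $\alpha>1/2$, a set $S(x)$ with $|S(x)|\le2k$, outside of which $x$ has $\ell_2$ norm at most $C_0\sigma_k(x)_2$. Then one set $S$ serves for all $x\in W$. Let $\Pi$ be the orthogonal projector onto $W^\perp$. Taking $x=e_j-\Pi e_j$ with $j\notin S$ gives $1-\|\Pi e_j\|_2\le C_0\|\Pi e_j\|_2$. Since $\sum_j\|\Pi e_j\|_2^2=\operatorname{codim}W$, we find
$$n\ge(2\alpha-1)^2(1+C_0)^{-2}(N-2k).$$

## 4 Limits to reproducibility

For $\alpha\le1/2$, Theorem 3.1 will provide an open cover of small multiplicity. The next lemma limits such covers. A Lebesgue-type covering argument on the boundary hyperplane alone would give $K+1$. The additional set is forced by the infinitely many scales that accumulate at the origin.

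We write $H:=\mathbb R^K\times[0,\infty)$ and identify its boundary with $\mathbb R^K$. Throughout this section $\|\cdot\|:=\|\cdot\|_p$.

**Lemma 4.1** *Let $(U_i)$ be a countable cover of $H\setminus\{0\}$ by relatively open subsets. Suppose that there are points $\zeta_i\in\mathbb R^K$ and constants $B$ and $0\le\eta<1$ such that*
$$\|\zeta_i\|\le B\|u\|\quad(u\in U_i),\qquad\quad\|\zeta_i-u\|\le\eta\|u\|\quad(u\in U_i\cap\mathbb R^K). \tag{4.1}$$
*Then some point belongs to at least $K+2$ of the sets $U_i$.*

**Proof:** Let $(\psi_i)$ be a locally finite partition of unity subordinate to the cover. Only finitely many $\psi_i$ are not identically zero on the compact set
$$\Gamma:=\{(v,1-\|v\|):\ v\in\mathbb R^K,\ \|v\|\le1\}.$$
Choose $b\in(0,1]$ such that each of these indices has $\zeta_i=0$ or $\|\zeta_i\|\ge b$. Put $\kappa:=(1-\eta)/(1+\eta)$. Let $\chi_i:=1$ if $\kappa^2b/2<\|\zeta_i\|<b$, and $\chi_i:=0$ otherwise. Define
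$$G(u):=\sum_i\psi_i(u)\zeta_i,\qquad h(u):=\sum_i\psi_i(u)\chi_i,$$
with $G(0):=0$ and $h(0):=0$. By the first part of (4.1), both maps are continuous on $H$. Moreover $h=0$ on $\Gamma$.

We claim that $(G,h)$ takes every value $(w,\tau)$ with
$$\kappa b/2<\|w\|<\kappa b,\qquad0<\tau<1. \tag{4.2}$$
Fix such a pair. For $u\in\mathbb R^K$ we have $\|G(u)-u\|\le\eta\|u\|$. If in addition $G(u)=w$, then $u\neq0$, and $\|w\|$ and all $\|\zeta_i\|$ with $\psi_i(u)>0$ lie between $(1-\eta)\|u\|$ and $(1+\eta)\|u\|$. Thus $\kappa\|w\|\le\|\zeta_i\|\le\|w\|/\kappa$ for these $i$, which shows that
$$u\in\mathbb R^K,\ \ G(u)=w\quad\Longrightarrow\quad h(u)=1. \tag{4.3}$$

For $\|v\|\le1$ and $t\in[0,1]$, write $u:=(v,t(1-\|v\|))\in H$, and consider the map
$$(v,t)\longmapsto\big(\pi_1(v-G(u)+w),\ \pi_2(t+h(u)-\tau)\big).$$
Here $\pi_1$ is the radial retraction onto the unit ball and $\pi_2$ is the nearest point map onto $[0,1]$. By Brouwer's theorem there is a fixed point $(v,t)$.

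If $\|v-G(u)+w\|>1$, then $\|v\|=1$ and $u=v$. But then $\|v-G(u)+w\|\le\eta+\|w\|<\eta+\kappa\le1$, which is absurd. Hence $\pi_1$ acts as the identity, and $G(u)=w$.

If $t=1$, then $u\in\Gamma$ and $h(u)=0$. If $t=0$, then $h(u)=1$ by (4.3). In both cases the second component of the map equals $1-\tau\ne t$. Therefore $0<t<1$, which forces $h(u)=\tau$. This proves the claim.

If no point belonged to $K+2$ of the sets, the range of $(G,h)$ would lie in a countable union of simplices of dimension at most $K$. It would then have measure zero in $\mathbb R^{K+1}$, although it contains the open set (4.2). □

**Theorem 4.2** *Let $1\le p\le2$, and let $K\ge k\ge1$ be integers such that*
$$\gamma:=1-C_0(1-k/K)^{1/p}>0.$$
*If a random CS system satisfies (2.1) with $\alpha=\frac1{K+2}+\epsilon$ and $\epsilon>0$, then*
$$n\ge\frac{\epsilon^2\gamma^2}{3(K+1)(1+C_0)^2}\,N^{2-2/p}. \tag{4.4}$$

**Proof:** We may assume $N\ge K+1$, since otherwise the right side is less than $1$. Take $W$ and $Z$ from Theorem 3.1 with $\lambda:=\epsilon^2/3$. Let $\Pi$ be the orthogonal projector onto $W^\perp$. Its rank is $m\le3n/\epsilon^2$.

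Since $\sum_j\|\Pi e_j\|_2^2=m$, we can relabel the coordinates so that $\sum_{j\le K+1}\|\Pi e_j\|_2^2\le(K+1)m/N$. We place $H$ in the span of these first $K+1$ coordinates. For $u\in H$, using $\|u\|_2\le\|u\|$, we get
$$\|\Pi u\|\le N^{1/p-1/2}\|\Pi u\|_2\le\theta\|u\|,\qquad\theta:=\sqrt{(K+1)m}\;N^{1/p-1}. \tag{4.5}$$

Suppose that (4.4) fails. Then $(1+C_0)\theta<\gamma\le1$, and in particular $W\ne\{0\}$. Choose $\tau>0$ and $\gamma'$ such that
$$(1+C_0)(\theta+\tau)+(2+C_0)\tau<\gamma'<\gamma. \tag{4.6}$$
Partition $\mathbb R^N$ into countably many Borel sets $E_i$, with points $z_i$ such that $\|z-z_i\|\le\tau\|z\|$ for all $z\in E_i$. For instance, assign each $z$ to the first rational point that satisfies this inequality. Choose $r>0$ with $\operatorname{Prob}(r\|Z\|>\tau)\le1/3$. For $u\in H\setminus\{0\}$ define
$$X_u:=u-\Pi u+r\|u\|Z,\qquad q_i(x):=\rho\{x(\omega)\in E_i\},\qquad\bar q_i(u):=\mathbb E\,q_i(X_u).$$

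The vector $X_u$ is a nondegenerate Gaussian in $W$, and its density depends continuously on $u$ in $L_1(W)$. Hence each $\bar q_i$ is continuous, and the sets
$$U_i:=\Big\{u\in H\setminus\{0\}:\ \bar q_i(u)>\tfrac1{K+2},\ \ \|z_i-u\|<C_0\sigma_k(u)_p+\gamma'\|u\|\Big\}$$
are relatively open. Since $\sum_i\bar q_i=1$, no point lies in $K+2$ of them.

Let us show that they cover $H\setminus\{0\}$. Fix $u$, apply (3.1) to each $g=\mathbf 1_{E_i}\circ\Delta$, and sum over $i$. The variance of an indicator is at most its mean, so
$$\mathbb E\sum_i\big(q_i(X_u)-\bar q_i(u)\big)^2\le\lambda=\epsilon^2/3.$$
By Markov's inequality, (4.5) and the choice of $r$, some realization $x$ of $X_u$ satisfies
$$\|x-u\|\le(\theta+\tau)\|u\|\qquad\text{and}\qquad|q_i(x)-\bar q_i(u)|<\epsilon\ \text{ for all }i.$$
Let $i$ be the index for which $z(x)\in E_i$. Then $\bar q_i(u)>\alpha-\epsilon=1/(K+2)$. Since $\sigma_k(\cdot)_p$ is $1$-Lipschitz, (2.1) also gives
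$$\|z(x)-u\|\le C_0\sigma_k(u)_p+(1+C_0)(\theta+\tau)\|u\|.$$
It follows that $\|z(x)\|\le(2+C_0)\|u\|$, and so $\|z_i-z(x)\|\le(2+C_0)\tau\|u\|$. In view of (4.6), we conclude that $u\in U_i$.

Let $\zeta_i$ consist of the first $K$ coordinates of $z_i$. The first part of (4.1) holds with $B=2+C_0$. For $u\in\mathbb R^K$, the $K-k$ smallest of its $K$ entries carry at most the fraction $1-k/K$ of $\|u\|^p$. Hence $C_0\sigma_k(u)_p\le(1-\gamma)\|u\|$, and the second part of (4.1) holds with $\eta=1-\gamma+\gamma'<1$. Lemma 4.1 now gives a point in $K+2$ of the sets $U_i$, a contradiction. □

The condition $\gamma>0$ is equivalent to $K<D$, so the choice $K=\lfloor D\rfloor$ proves part (ii) of Theorem 2.1. Note that $K=k$ is allowed for every $C_0$. When $C_0\le1$ every $K\ge k$ is allowed, so that for $p>1$ no fixed $\alpha>0$ is attainable with $O(\log N)$ measurements.

## 5 Decoders

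We now show that the threshold is reached with the usual random matrices. We need only the concentration property used in [6], stated here for an $n_0\times N$ random matrix.

**P1:** For each $x\in\mathbb R^N$ and $\delta\in(0,1]$, the probability that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\delta\|x\|_2^2$ is at most $b_1e^{-c_1n_0\delta^2}$.

Normalized Bernoulli and Gaussian matrices satisfy P1 with absolute constants [1].

**Theorem 5.1** *Let $1\le p\le2$, $1\le k\le K<N$, $0<\beta\le1$ and $0<\epsilon\le1/2$. Let $\Phi$ be obtained by stacking three independent $n_0\times N$ matrices $\Phi_1,\Phi_2,\Phi_3$ that satisfy* P1*, where*
$$n_0\ge aK^{2+2/p}\beta^{-2}\log(N/\epsilon) \tag{5.1}$$
*and $a$ is a sufficiently large constant depending only on $b_1,c_1$. Then there is a decoder with the following property. For each $x$ there is a set $\Lambda(x)\subset\Sigma_K$ of at most $K+2$ vectors such that $x(\omega)\in\Lambda(x)$ with probability at least $1-\epsilon$, and*
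$$\|x-z\|_p\le\Big[\Big(\frac{K+1}{K+1-k}\Big)^{1/p}+\beta\Big]\sigma_k(x)_p,\qquad z\in\Lambda(x). \tag{5.2}$$
*The set $\Lambda(x)$ does not depend on the distribution of the matrices.*

The decoder estimates $x$ in $\ell_\infty$, moves the estimate continuously into $\Sigma_K$, and rounds it at a scale proportional to an estimate of $\sigma_k(x)_2$. The rounding uses the shifted grids of classical dimension theory. See [9] for rounding in $\mathbb R^d$ at a known scale, and [15] for related covers at variable scale. In our case neither the support nor the scale is known. The unknown support will cost nothing, and the unknown scale will cost one more element in the list.

Let $M$ be the odd one of the numbers $K+3$ and $K+4$.

**Lemma 5.2** *There is a Borel map $\mathcal R:\Sigma_K\times(0,\infty)\to\Sigma_K$ such that*

*(i) $\|v-\mathcal R(v,t)\|_p\le2tK^{1/p}$;*

*(ii) $\mathcal R$ takes at most $K+2$ values on any set of pairs in which every two members $(v,t)$, $(v',t')$ satisfy*
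$$|\log_2(t/t')|<\frac1{2M},\qquad\|v-v'\|_\infty<\frac t{4M}. \tag{5.3}$$

**Proof:** Since $2$ is invertible modulo $M$, we may define for $1\le i\le K+2$ and $j\in\mathbb Z$ the grid
$$\mathcal G_{i,j}:=\{2^j\nu/M:\ \nu\in\mathbb Z,\ 2^j\nu\equiv i\ (\mathrm{mod}\ M)\}.$$
It is a translate of $2^j\mathbb Z$, and $\mathcal G_{i,j+1}\subset\mathcal G_{i,j}$. For fixed $j$, the sets $\{0\},\mathcal G_{1,j},\dots,\mathcal G_{K+2,j}$ are disjoint subsets of $2^jM^{-1}\mathbb Z$.

Given $t$, put $j_i:=\lfloor\log_2t+i/M\rfloor$, so that $t/2<2^{j_i}<2t$. Applying the preceding remarks with $j=\min_ij_i$, we see that $\{0\}$ and the $K+2$ grids $\mathcal G_{i,j_i}$ are at mutual distances greater than $t/(2M)$.

The grid $\mathcal G_{i,j_i}$ cuts the line into half-open intervals. We define $\mathcal R_i(v,t)$ coordinatewise. An entry of $v$ is replaced by $0$ if its interval contains $0$, and by the left endpoint of its interval otherwise. Zero entries stay zero and the others move by less than $2t$, so each $\mathcal R_i$ maps into $\Sigma_K$ and satisfies (i).

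Call $i$ *safe* for $(v,t)$ if
$$\operatorname{dist}(\log_2t+i/M,\mathbb Z)\ge\frac1{2M}\qquad\text{and}\qquad\operatorname{dist}(v_l,\mathcal G_{i,j_i})\ge\frac t{4M},\quad l=1,\dots,N.$$
The first condition excludes at most one $i$. Each nonzero entry of $v$ excludes at most one $i$, and zero entries exclude none. Hence some $i$ is safe, and we set $\mathcal R(v,t):=\mathcal R_i(v,t)$ for the smallest safe $i$.

Suppose that $i$ is safe for $(v,t)$ and that (5.3) holds. Then $t$ and $t'$ give the same $j_i$, and $v_l$ and $v_l'$ lie in the same interval for every $l$. Thus $\mathcal R_i(v',t')=\mathcal R_i(v,t)$. Each $i$ therefore contributes at most one value, which proves (ii). □

**Proof of Theorem 5.1:** Write $y_i:=\Phi_ix$ and
$$\sigma:=\sigma_k(x)_2,\qquad\mu:=\frac{\beta}{8K^{1/p}},\qquad\delta:=\frac{\mu}{300M}.$$
Note that $\sqrt k\,\delta\le1/(2400M)$. Let $S_k$ index $k$ largest entries of $x$ in absolute value, and let $x_S$ denote the restriction of $x$ to a set $S$, extended by zero.

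We begin, as in [7], with a minimizer $z^0$ of $\|y_1-\Phi_1z\|_2$ over $\Sigma_k$, with ties broken by a fixed rule. By P1 and the covering argument of [1, Lemma 5.1], we have $\|\Phi_1v\|_2\ge\frac12\|v\|_2$ for all $v\in\Sigma_{2k}$, except with probability $b_1(24N)^{2k}e^{-c_1n_0/16}$. By P1 we may also assume that $\|\Phi_1(x-x_{S_k})\|_2\le\frac32\sigma$. Then
$$\|x-z^0\|_2\le\sigma+2\|\Phi_1(x_{S_k}-z^0)\|_2\le\sigma+4\|\Phi_1(x-x_{S_k})\|_2\le7\sigma. \tag{5.4}$$

Next put $\hat x:=z^0+\Phi_2^T(y_2-\Phi_2z^0)$. If $z^0=x$, then $\hat x=x$. Otherwise we condition on $\Phi_1$ and apply P1 to the $2N$ vectors $(x-z^0)/\|x-z^0\|_2\pm e_j$. Polarization gives
$$\|\hat x-x\|_\infty\le\delta\|x-z^0\|_2\le7\delta\sigma, \tag{5.5}$$
an estimate of the kind introduced in [4].

Let $S$ index $k$ largest entries of $\hat x$, and put $\hat\sigma:=\|y_3-\Phi_3\hat x_S\|_2$. For $i\in S_k\setminus S$ and $j\in S\setminus S_k$, (5.5) gives $|x_i|\le|x_j|+14\delta\sigma$. Matching these two sets of equal size, we obtain $\|x-x_S\|_2\le(1+14\sqrt k\,\delta)\sigma$, and hence
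$$\sigma\le\|x-\hat x_S\|_2\le(1+21\sqrt k\,\delta)\sigma .$$
One more application of P1, now to $\Phi_3$, gives
$$(1-\delta)\sigma\le\hat\sigma\le(1+\delta)(1+21\sqrt k\,\delta)\sigma. \tag{5.6}$$
The probability that any of (5.4)–(5.6) fails is at most
$$b_1(24N)^{2k}e^{-c_1n_0/16}+(2N+2)b_1e^{-c_1n_0\delta^2},$$
which is at most $\epsilon$ by (5.1).

To pass into $\Sigma_K$ we use soft thresholding. Let $v_1^*\ge v_2^*\ge\cdots$ denote the absolute values of the entries of a vector $v$, and define
$$s(v)_j:=\operatorname{sign}(v_j)\,(|v_j|-v_{K+1}^*)_+ .$$
Then $s(v)\in\Sigma_K$ and $\|s(v)-s(v')\|_\infty\le2\|v-v'\|_\infty$. Since $x_j^*\ge x_{K+1}^*$ for $k<j\le K+1$, we also have
$$\|x-s(x)\|_p^p=(K+1)(x_{K+1}^*)^p+\sum_{j>K+1}(x_j^*)^p\le\frac{K+1}{K+1-k}\,\sigma_k(x)_p^p. \tag{5.7}$$

The decoder returns $\mathcal R(s(\hat x),\mu\hat\sigma)$ if $\hat\sigma>0$, and $\hat x_S$ if $\hat\sigma=0$. When $\sigma=0$, (5.5) and (5.6) show that it returns $x$, and we take $\Lambda(x):=\{x\}$. When $\sigma>0$, we take
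$$\Lambda(x):=\Big\{\mathcal R(s(x'),\mu\sigma'):\ \|x'-x\|_\infty\le7\delta\sigma,\ \ |\log_2(\sigma'/\sigma)|<\frac1{4M}\Big\}. \tag{5.8}$$
By (5.6), $|\log_2(\hat\sigma/\sigma)|\le32\sqrt k\,\delta<1/(4M)$. Hence the output lies in $\Lambda(x)$ with probability at least $1-\epsilon$.

Any two pairs $(x',\sigma')$ and $(x'',\sigma'')$ admitted in (5.8) satisfy $|\log_2(\sigma'/\sigma'')|<1/(2M)$. Since $\sigma/2<\sigma'<2\sigma$, they also satisfy
$$\|s(x')-s(x'')\|_\infty\le28\delta\sigma<\frac{\mu\sigma}{8M}<\frac{\mu\sigma'}{4M}.$$
Lemma 5.2(ii) therefore gives $|\Lambda(x)|\le K+2$.

Finally, for $z=\mathcal R(s(x'),\mu\sigma')\in\Lambda(x)$, Lemma 5.2(i) gives
$$\|z-s(x)\|_p\le2\mu\sigma'K^{1/p}+14\delta\sigma(2K)^{1/p}\le\beta\sigma\le\beta\sigma_k(x)_p .$$
Together with (5.7), this proves (5.2). □

To deduce part (i) of Theorem 2.1, take $K=\lfloor D\rfloor$. If $N\le K$, then $O(1)$ measurements determine $x$ with high probability, so we may assume $K<N$. The inequality $K+1>D$ is equivalent to $C_0^p>(K+1)/(K+1-k)$. Hence the constant in (5.2) is at most $C_0$ for small $\beta$. One member of $\Lambda(x)$ is returned with probability at least $(1-\epsilon)/L$, and this exceeds $\alpha$ for small $\epsilon$.

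The only expensive step of the decoder is the search for $z^0$. It can be replaced by $O(k)$ steps of OMP. Indeed, Zhang [19] proved that under a restricted isometry property of order $O(k)$, the output then satisfies $\|z^0-x_{S_k}\|_2\le C\|y_1-\Phi_1x_{S_k}\|_2$ with an absolute constant $C$. This changes only the numerical constants in (5.4), $\delta$ and $a$. The threshold is therefore reached in polynomial time.

Note that our results leave the borderline cases open. We do not decide $\alpha=1/L$, and when $D$ is an integer, Theorems 4.2 and 5.1 only place the threshold between $1/(D+2)$ and $1/(D+1)$. We also do not claim that the power of $K$ in (5.1) is optimal.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008), 253–263.

[2] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Invent. Math. **134** (1998), 335–361.

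[3] J. Bennett, A. Carbery, M. Christ and T. Tao, *The Brascamp–Lieb inequalities: finiteness, structure and extremals*, Geom. Funct. Anal. **17** (2008), 1343–1415.

[4] M. Charikar, K. Chen and M. Farach-Colton, *Finding frequent items in data streams*, Theoret. Comput. Sci. **312** (2004), 3–15.

[5] Z. Chase, S. Moran and A. Yehudayoff, *Stability and replicability in learning*, Proc. FOCS 2023.

[6] A. Cohen, W. Dahmen and R. DeVore, *A taste of compressed sensing*, 2007.

[7] A. Cohen, W. Dahmen and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc. **22** (2009), 211–231.

[8] R. DeVore, G. Petrova and P. Wojtaszczyk, *Instance-optimality in probability with an $\ell_1$-minimization decoder*, Appl. Comput. Harmon. Anal. **27** (2009), 275–288.

[9] P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran, *List and certificate complexities in replicable learning*, arXiv:2304.02240.

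[10] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002), 612–625.

[11] E. Gat and S. Goldwasser, *Probabilistic search algorithms with unique answers and their cryptographic applications*, ECCC Report TR11-136, 2011.

[12] A. Gilbert, Y. Li, E. Porat and M. Strauss, *Approximate sparse recovery: optimizing time and measurements*, Proc. STOC 2010.

[13] S. Goldwasser, O. Grossman, S. Mohanty and D. Woodruff, *Pseudo-deterministic streaming*, Proc. ITCS 2020; arXiv:1911.11368.

[14] M. Hardt and D. Woodruff, *How robust are linear sketches to adaptive inputs?*, Proc. STOC 2013; arXiv:1211.1056.

[15] U. Lang and T. Schlichenmaier, *Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions*, Int. Math. Res. Not. (2005), 3625–3655.

[16] M. Madiman and A. Barron, *Generalized entropy power inequalities and monotonicity properties of information*, IEEE Trans. Inform. Theory **53** (2007), 2317–2329.

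[17] E. Price and D. Woodruff, *$(1+\epsilon)$-approximate sparse recovery*, Proc. FOCS 2011; arXiv:1110.4414.

[18] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math. **10** (2010), 1–13.

[19] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory **57** (2011), 6215–6221.
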